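\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\fullLogic}{\FO[\exists^{(t,p)}\bar x,\exists^{\ge c}\bar x,\exists^{=c}\bar x]}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\sharpP}{\#\mathsf{P}}
\newcommand{\ModP}{\mathsf{Mod}_q\mathsf{P}}
\newcommand{\BPMod}{\mathsf{BP}{\cdot}\ModP}
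\newcommand{\EXPone}{\mathsf{EXP}^{\sharpP[1]}}
\newcommand{\EXPtwo}{\mathsf{2EXP}^{\sharpP[1]}}
\newcommand{\Alt}{\mathsf{2AEXP}_{\mathrm{pol}}}
\newcommand{\AltMod}{\mathsf{2AEXP}^{\mathrm{mod}}_{\mathrm{pol}}}
\newcommand{\Code}{\mathrm{Code}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\elt}{\mathrel{\varepsilon}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\val}{val}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\bar}{\overline}

\begin{document}

\title[The exact complexity of modulo counting in Presburger arithmetic]
{On the exact complexity of Presburger arithmetic with non-unary modulo-counting quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Presburger arithmetic with modulo-, threshold- and exact-counting quantifiers over tuples, where moduli and thresholds are constants written in binary. Habermehl and Kuske placed this theory in doubly exponential space. We determine its complexity: it is complete for doubly exponential time with polynomially many alternations between existential, universal and modulo-counting steps. We also show that a closed formula of size $n$ with at most $d\le n$ nested quantifiers, each of arbitrary arity, can be decided in deterministic time $2^{(2n/d)^{O(d)}}$ with a single query to a $\sharpP$ function. This time bound is doubly exponential in general. For fixed $d$ it is singly exponential, so exponential space suffices.

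If the moduli of all counting quantifiers are powers of one fixed prime $q$, the theory is complete for the doubly exponential version of $\BPMod$. Its restriction to any sufficiently large fixed nesting depth is complete for the singly exponential version. Without modulo-counting quantifiers, an alternating machine needs fewer than $2d$ alternations and no query.

The upper bounds rest on the elimination of a counting quantifier over a whole tuple in one step.
\end{abstract}

\maketitle

\section{Introduction}

Presburger~\cite{Pre30} proved that the first-order theory of the integers with addition and order is decidable. Its complexity was settled in several steps. Fischer and Rabin~\cite{FR74} gave a doubly exponential lower bound, and Ferrante and Rackoff~\cite{FR79} gave an algorithm that uses doubly exponential space. Berman~\cite{Ber80} then showed completeness for doubly exponential alternating time with a linear number of alternations. Fixing the number of quantifier blocks saves one exponential~\cite{RL78,Wei90}, and Haase~\cite{Haa14} proved that the resulting fragments match the levels of the weak exponential hierarchy.

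The theory stays decidable if one adds a quantifier that compares the number of witnesses $x$ of a formula with the value of a term~\cite{Ape66,Sch05}. Applied to pairs of variables, the same quantifier defines multiplication. Weaker forms of counting ask whether the number of witnesses is at least a constant $c$, is exactly $c$, or is congruent to a term $t$ modulo a constant $p$. These quantifiers are written $\exists^{\ge c}$, $\exists^{=c}$ and $\exists^{(t,p)}$. For their unary versions, doubly exponential space bounds are due to Habermehl and Kuske~\cite{HK15} (modulo counting with constant residues) and to Chistikov, Haase and Mansutti~\cite{CHM22} (all three quantifiers).

The work closest to ours is that of Habermehl and Kuske~\cite{HK23} on the logic
\[
  \fullLogic\,,
\]
in which all three quantifiers bind tuples. Their main theorem places its theory in $\mathsf{2EXPSPACE}$. To our knowledge, this has remained the best upper bound, and the best lower bound has been Berman's. For formulas without modulo counting, they obtain doubly exponential alternating time with linearly many alternations. They leave open whether an alternating time bound of this kind holds with modulo counting. They also leave open whether, without modulo counting, the depth of the formula bounds the number of alternations.

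In this paper, we close the gap between the upper and the lower bound. Let $n$ be the size of a closed formula and let $d$, with $1\le d\le n$, bound its \emph{nesting depth}. In this measure every quantifier counts once, whatever its arity, threshold or modulus. We prove the following; the complexity classes are defined in Section~\ref{S-classes}.
\begin{itemize}
\item The full logic is decidable in deterministic time $2^{(2n/d)^{O(d)}}\le 2^{2^{O(n)}}$ with one query to a $\sharpP$ function (Theorem~\ref{T-query}). Its theory therefore lies in $\EXPtwo\subseteq\mathsf{2EXPSPACE}$. For fixed $d$, it lies in $\EXPone\subseteq\mathsf{EXPSPACE}$.
\item The theory is complete for the class obtained from Berman's by allowing modulo-counting steps besides existential and universal ones (Theorem~\ref{T-complete}).
\item Suppose the moduli of all counting quantifiers are powers of a fixed prime $q$. Then the theory is complete for the doubly exponential version of $\BPMod$. For every sufficiently large fixed $d$, it is complete for the singly exponential version. One unary modulo-counting quantifier suffices for hardness (Theorem~\ref{T-complete}).
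\item For every sufficiently large fixed $d$ and unrestricted moduli, the theory is complete for $\EXPone$ under exponential-time Turing reductions with queries of polynomial length (Theorem~\ref{T-needed}).
\item Formulas without modulo-counting quantifiers can be decided in alternating time $2^{(2n/d)^{O(d)}}$ with fewer than $2d$ alternations (Theorem~\ref{T-alt}).
\end{itemize}
For fixed nesting depth, the first result lowers the space bound of \cite{HK23} by an exponential. For unbounded depth, it shows that the theory is not $\mathsf{2EXPSPACE}$-complete unless $\EXPtwo=\mathsf{2EXPSPACE}$; we do not separate these classes. The third result shows that Berman's bound extends to parity quantifiers if and only if his class equals the doubly exponential version of $\mathsf{BP}{\cdot}{\oplus}\mathsf{P}$. The last result answers the question on the number of alternations.

In \cite{HK23}, a quantifier over an $\ell$-tuple is first decomposed into unary quantifiers. The resulting bound on the bit length of coefficients grows by a factor at least exponential in $\ell$. We avoid this decomposition and argue in three steps.
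\begin{enumerate}
\item We eliminate a non-unary counting quantifier at once, at the cost of a factor $O(\ell)$ in that bit length. The reason is that the number of witnesses, up to a threshold or modulo $p$, can be read off near the vertices of a hyperplane arrangement. This bounds the range of all quantifiers. For existential blocks, bounds in terms of determinants are known~\cite{Wei90,HKMMZ24}. Localising a count at vertices is in the spirit of Brion's theorem~\cite{Bri88}; see also \cite{Woo15} for the structure of Presburger counting functions. Our argument is elementary and does not use these results.
\item We evaluate the bounded formula with the methods of Valiant and Vazirani~\cite{VV86}, Toda~\cite{Tod91}, Beigel and Tarui~\cite{BT94}, and Green et al.~\cite{GKRST95}. These are usually stated for fixed depth and fixed moduli, whereas here both belong to the input. We therefore give the constructions with the estimates we need. They are affordable because raising a doubly exponential time bound to the power $2^{O(n)}$ leaves it doubly exponential.
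\item For the lower bounds, we encode computations by residues modulo primes, following \cite{FR74,Ber80,Haa14}. Each bit string gets exactly one code, so that counting integers amounts to counting strings.
\end{enumerate}

\section{Preliminaries}

Logarithms are to base $2$, and $\norm{\cdot}$ is the maximum norm. We write $a\equiv_k b$ if $k$ divides $a-b$; for tuples this is meant componentwise.

\subsection*{Formulas}
\emph{Terms} are built from variables and integer constants by addition and by multiplication with integer constants. The \emph{atomic formulas} are $s<t$ and $s\equiv_k t$ for terms $s,t$ and $k\ge1$. \emph{Formulas} are built from them with the connectives $\lnot,\land,\lor,\to,\leftrightarrow$ and three kinds of quantifiers. Let $\bar y$ be a tuple of $\ell\ge1$ distinct variables and let $\alpha$ be a formula. Given an assignment of integers to the variables, let $Y\subseteq\bZ^\ell$ be the set of \emph{witnesses}, that is, of those values for $\bar y$ that make $\alpha$ true. For constants $c\ge1$ and $p\ge2$ and a term $t$,
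\begin{itemize}
\item $\exists^{\ge c}\bar y\colon\alpha$ holds iff $|Y|\ge c$,
\item $\exists^{=c}\bar y\colon\alpha$ holds iff $|Y|=c$, and
\item $\exists^{(t,p)}\bar y\colon\alpha$ holds iff $Y$ is finite and $|Y|$ is congruent modulo $p$ to the value of $t$ under the given assignment.
\end{itemize}
We read a block $\exists y_1\dots\exists y_\ell$ as $\exists^{\ge1}\bar y$, and $\forall\bar y$ as $\lnot\exists\bar y\,\lnot$. Formulas with only these quantifiers form the logic $\FO$.

The \emph{size} of a formula is its length, where integers are written in binary and a variable is one symbol. In a formula of size $n$, every threshold is below $2^n$, and the product of all moduli is at most $2^n$. For each subformula $s<t$, the coefficients and the constant of $s-t$ have absolute value at most $2^n$.

\subsection*{Nesting depth}
The \emph{nesting depth} of a formula is the largest number of quantifiers on a branch of its syntax tree. It can be much smaller than the quantifier depth of \cite{HK23}, which counts every bound variable, and than the block depth of \cite{HK23}, which charges about $2\log c$ for a threshold $c$.

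For a formula of size $n$ and nesting depth at most $d$, where always $1\le d\le n$, we put
\[
  W=\lceil 2n/d\rceil^d\,.
\]
Then $\max\{n+1,2^d\}\le W\le\min\{(2n)^d,2^{3n}\}$. The inequality of arithmetic and geometric means gives, for $\gamma\ge1$ and $k_1,\dots,k_d\in\bN$,
\begin{equation}\label{eq-amgm}
  k_1+\dots+k_d\le\gamma n\quad\Longrightarrow\quad\prod_{1\le i\le d}(k_i+1)\le\gamma^d\,W\,.
\end{equation}
Note also that $\gamma^d\le W^{O(1)}$ for constant $\gamma$.

\subsection*{Theories}
Let $\Th$ be the set of true closed formulas. For a prime $q$, let $\Th^q$ consist of those in which the modulus of every modulo-counting quantifier is a power of $q$; the moduli of atomic formulas are not restricted. The sets $\Th_d$ and $\Th^q_d$ are the restrictions to nesting depth at most $d$.

\subsection{A detour through counting complexity}\label{S-classes}

A function is in $\sharpP$ if it counts the accepting runs of a nondeterministic polynomial-time machine. For a prime $q$, the class $\ModP$ consists of the languages $\{x\mid F(x)\not\equiv_q0\}$ with $F\in\sharpP$. A language $\cL$ is in $\BPMod$ if there is $\cL'\in\ModP$ such that, for every $x$, the equivalence $x\in\cL\Leftrightarrow(x,\omega)\in\cL'$ holds for at least $3/4$ of the bit strings $\omega$ of a given polynomial length. The class $\ModP$ is closed under polynomial-time Turing reductions~\cite{BG92}. For a class $\cK$ with this closure property, Sch\"oning~\cite{Sch89} proved $\mathsf{BP}{\cdot}\cK\subseteq\exists{\cdot}\forall{\cdot}\cK$, where both quantifiers range over strings of polynomial length. Thus
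\begin{equation}\label{eq-schoening}
  \BPMod\subseteq\exists{\cdot}\forall{\cdot}\ModP\,.
\end{equation}

Let $\exp_1(k)=2^k$ and $\exp_2(k)=2^{2^k}$. Polynomials $k$ are always assumed to satisfy $k(n)\ge n+2$. For a class $\cK$ and $i\in\{1,2\}$, let $\Exp_i(\cK)$ consist of the languages $\cL$ such that, for some polynomial $k$, the padded language
\[
  \bigl\{x\#0^{\exp_i(k(|x|))}\bigm| x\in\cL\bigr\}
\]
belongs to $\cK$. For instance, $\Exp_2(\mathsf{PSPACE})=\mathsf{2EXPSPACE}$. Polynomial time with one query to a $\sharpP$ function is denoted $\Ptime^{\sharpP[1]}$, and its images under $\Exp_1$ and $\Exp_2$ are $\EXPone$ and $\EXPtwo$. So the query may be as long as the time bound allows.

For a bit string $w$ of given length, $\exists^{(1,m)}w$ means that the number of witnesses $w$ is congruent to $1$ modulo $m$.

\begin{defi}\label{D-altmod}
A language $\cL$ belongs to $\AltMod$ if there are a polynomial $k$, a language $\cR\in\Ptime$, and a polynomial-time algorithm that computes from $x$ an integer $m\ge2$ in binary, such that $x\in\cL$ iff
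\[
  \exists u_1\,\forall v_1\,\exists^{(1,m)}w_1\ \cdots\ \exists u_r\,\forall v_r\,\exists^{(1,m)}w_r\colon\ x\#u_1v_1w_1\cdots u_rv_rw_r\in\cR\,.
\]
Here $r=k(|x|)$, and all quantifiers range over bit strings of length $\exp_2(r)$. Omitting the quantifiers $\exists^{(1,m)}w_i$ defines the class $\Alt$.
\end{defi}

The class $\Alt$ is doubly exponential alternating time with polynomially many alternations. By Berman's theorem, the $\FO$-theory of the integers is complete for it. Unless stated otherwise, completeness refers to polynomial-time many-one reductions.

Each of $\exists$, $\forall$ and $\exists^{(1,m)}$ turns an identically false condition into a false one. We may therefore \emph{pad} a prefix of such quantifiers by lengthening strings and adding dummy quantifiers. The matrix then ignores the new bits of universally quantified strings and requires all other new bits to be $0$.

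\section{Bounded quantification suffices}\label{S-bounds}

This section shows that quantifiers need only range over integers with $2^{W^{O(1)}}$ bits. As in \cite{FR79}, we work with equivalence relations on tuples instead of quantifier-free formulas.

\begin{defi}
Let $A\ge2$ and $M\ge1$ be integers. An \emph{$(A,M)$-form} is an affine function whose coefficients are integers of absolute value at most $A$ and whose constant is an integer of absolute value at most $M$. The \emph{sign pattern} of an integer tuple $z$ is the set of $(A,M)$-forms $h$ with $h(z)<0$. We write $z\sim_{A,M}z'$ if $z\equiv_Mz'$ and the two tuples have the same sign pattern. A set is \emph{$(A,M)$-invariant} if it is a union of classes of $\sim_{A,M}$.
\end{defi}

Boolean operations preserve invariance. Invariance is also preserved when $A$ is increased and when $M$ is replaced by a multiple.

Up to and including Proposition~\ref{P-step}, we fix an $(A,M)$-invariant set $X\subseteq\bZ^k\times\bZ^\ell$ with $k\ge0$ and $\ell\ge1$. We study its fibres
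\[
  X_x=\{y\in\bZ^\ell\mid(x,y)\in X\}\qquad(x\in\bZ^k)\,.
\]
Let $H$ be the finite set of $(A,M)$-forms in the variables $(x,y)$. The \emph{slope} $u_h\in\bZ^\ell$ of $h\in H$ is the vector of its coefficients of $y$. Let $V$ be the set of vectors in $\bZ^\ell$ whose entries have greatest common divisor $1$ and whose norm is at most $\Delta$, where
\[
  \Delta=\ell!\,A^\ell\,,\qquad\nu=|V|\le(3\Delta)^\ell\,,\qquad\rho=\ell A\Delta M\,.
\]
We use two properties of $V$.
\begin{enumerate}[(V1)]
\item Adding $Mv$ to $y$, where $v\in V$, changes the value of each form in $H$ by at most $\rho$.
\item If the slopes of the forms in $G\subseteq H$ do not span $\bQ^\ell$, then some $v\in V$ is orthogonal to all of them.
\end{enumerate}
The first is immediate. For the second, extend a maximal independent set of these slopes by unit vectors to $\ell-1$ independent vectors. Take the vector of their signed maximal minors and divide it by the greatest common divisor of its entries. (For $\ell=1$, take $v=1$.)

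For $R\ge0$, let $H_R(x,y)=\{h\in H\colon|h(x,y)|\le R\}$. We call $y\in\bR^\ell$ an \emph{$R$-corner} for $x$ if the slopes of the forms in $H_R(x,y)$ span $\bQ^\ell$. The set of integral $R$-corners is denoted $C_R(x)$. By Cramer's rule, every $R$-corner $y$ satisfies
\begin{equation}\label{eq-cramer}
  \norm y\le\Delta\cdot(R+M+kA\norm x)\,.
\end{equation}
In particular, $C_R(x)$ is finite.

\subsection{Thresholds and finiteness}

If a witness is not a corner, then some direction is parallel to all hyperplanes close to it. We can move the witness in this direction until it comes close to a further hyperplane. Repeating this leads to a corner.

\begin{lem}\label{L-walk}
For every $y\in X_x$, there are distinct $z_0,\dots,z_s\in X_x$ with $z_0\in C_\rho(x)$, $z_s=y$, and $z_{j+1}-z_j\in MV$ for $0\le j<s$, such that all tuples $(x,z_j)$ have the same sign pattern.
\end{lem}

\begin{proof}
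We use induction on $|H\setminus G|$, where $G=H_\rho(x,y)$. If $y\in C_\rho(x)$, take $s=0$. Otherwise, (V2) gives $v\in V$ orthogonal to the slopes of $G$. Choose $i$ with $v_i\ne0$. The form $y_i$ belongs to $H$ but not to $G$, so $|y_i|>\rho$. Since $V=-V$, we may assume that $v_i$ and $y_i$ have opposite signs.

Consider the points $y+jMv$ for $j\in\bN$. The forms in $G$ are constant on them, so $G\subseteq H_\rho(x,y+jMv)$. As $M|v_i|\le\rho$, the $i$-th coordinate of one of these points lies in $[-\rho,\rho]$. Hence there is a least $j$ for which the inclusion is strict. At each earlier point, every form outside $G$ has absolute value greater than $\rho$. By (V1), it keeps its sign in the next step. Thus $(x,y),(x,y+Mv),\dots,(x,y+jMv)$ have the same sign pattern. They are congruent modulo $M$, so they all belong to $X$. Apply the induction hypothesis to $y+jMv$, join the two sequences, and remove loops.
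\end{proof}

\begin{lem}\label{L-threshold}
If $c\ge1$ and $R\ge c\rho$, then $\min\{c,|X_x|\}=\min\{c,|X_x\cap C_R(x)|\}$.
\end{lem}

\begin{proof}
This is clear if $X_x\subseteq C_R(x)$. Otherwise apply Lemma~\ref{L-walk} to some $y\in X_x\setminus C_R(x)$. By (V1), $z_j\in C_{(j+1)\rho}(x)$ for all $j$. Hence $s\ge c$, and $z_0,\dots,z_{c-1}$ are $c$ distinct elements of $X_x\cap C_R(x)$.
\end{proof}

Call a sign pattern $\sigma\subseteq H$ \emph{unbounded} if there is a non-zero $v\in\bZ^\ell$ with $u_h\cdot v\le0$ for all $h\in\sigma$ and $u_h\cdot v\ge0$ for all $h\in H\setminus\sigma$. This notion does not depend on $x$.

\begin{lem}\label{L-finite}
The set $X_x$ is infinite iff $(x,y)$ has an unbounded sign pattern for some $y\in X_x\cap C_\rho(x)$. Moreover, let $B\ge\Delta\cdot(\rho+M+kA\norm x)$.
\begin{enumerate}[(a)]
\item If $X_x$ is finite, then $\norm y\le B$ for all $y\in X_x$.
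\item If $X_x$ is infinite, then $B<\norm y\le2B$ for some $y\in X_x$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $y\in X_x$, and let $\sigma$ be the sign pattern of $(x,y)$. If $\sigma$ is unbounded, as witnessed by $v$, then $y+jMv\in X_x$ for all $j\in\bN$, so $X_x$ is infinite. Otherwise, the rational polyhedron
\[
  \{z\in\bR^\ell\mid h(x,z)\le0\text{ for }h\in\sigma,\ h(x,z)\ge0\text{ for }h\in H\setminus\sigma\}
\]
contains $y$ and has recession cone $\{0\}$. It is therefore the convex hull of its vertices. These are $0$-corners, so \eqref{eq-cramer} gives $\norm y\le B$. This proves (a). It also proves that $X_x$ is infinite iff one of its elements has an unbounded sign pattern. By Lemma~\ref{L-walk}, such an element can be chosen in $C_\rho(x)$.

For (b), apply Lemma~\ref{L-walk} to an element of norm greater than $B$. We have $\norm{z_0}\le B$ by \eqref{eq-cramer}, and each step has norm at most $M\Delta\le B$. So the first $z_j$ of norm greater than $B$ has norm at most $2B$.
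\end{proof}

\subsection{Counting modulo $p$ at the corners}

To see the idea, take $\ell=1$. For a function $f$ on $\bZ$ with finite support, summation by parts gives
\[
  \sum_yf(y)=\sum_y\lfloor y/M\rfloor\cdot\bigl(f(y-M)-f(y)\bigr)\,.
\]
If $f$ is the characteristic function of $X_x$, the difference on the right vanishes except near the points where a form changes sign. Modulo $p$, the weight $\lfloor y/M\rfloor$ has period $pM$. In higher dimension, we sum by parts once in each direction from $V$.

Fix $p\ge2$. For $f\colon\bZ^\ell\to\bZ/p\bZ$ and $v\in V$, let $(D_vf)(y)=f(y-Mv)-f(y)$. These operators commute, and their product $D$ is given by
\begin{equation}\label{eq-D}
  (Df)(y)=\sum_{S\subseteq V}(-1)^{|V\setminus S|}f(y-v_S)\,,\qquad\text{where }v_S=M\sum_{v\in S}v\,.
\end{equation}
A function on $\bZ^\ell$ is \emph{$N$-periodic} if it is invariant under translation by $N\bZ^\ell$.

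\begin{lem}\label{L-parts}
There is an $Mp^\nu$-periodic function $g\colon\bZ^\ell\to\bZ/p\bZ$, independent of $x$, with the following property. If $X_x$ is finite, $f$ is its characteristic function, and $R\ge\nu\rho$, then
\[
  |X_x|=\sum_{y\in C_R(x)}g(y)\cdot(Df)(y)\qquad\text{in }\bZ/p\bZ\,.
\]
\end{lem}

\begin{proof}
Let $g_0\colon\bZ^\ell\to\bZ/p\bZ$ be $N$-periodic, where $M$ divides $N$, and let $v\in V$. We first construct a $pN$-periodic function $g_1$ with
\begin{equation}\label{eq-antider}
  g_1(y+Mv)-g_1(y)=g_0(y)\qquad\text{for all }y\in\bZ^\ell\,.
\end{equation}
Since its entries are coprime, $v$ is the first vector of a basis of $\bZ^\ell$. Periodicity does not depend on the basis, so we may assume that $v$ is the unit vector $e_1$. There is exactly one solution $g_1$ of \eqref{eq-antider} that vanishes for $0\le y_1<M$. By uniqueness, it is invariant under translation by $Ne_i$ for $i\ge2$. Furthermore,
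\[
  g_1(y+pNe_1)-g_1(y)=\sum_{0\le j<pN/M}g_0(y+jMe_1)=p\sum_{0\le j<N/M}g_0(y+jMe_1)=0\,.
\]
So $g_1$ is $pN$-periodic.

Equation~\eqref{eq-antider} implies $\sum_yg_0(y)f_0(y)=\sum_yg_1(y)(D_vf_0)(y)$ for every finitely supported $f_0$. Start with the constant function $1$ and $N=M$, and apply this step once for each $v\in V$. The result is an $Mp^\nu$-periodic function $g$ such that $\sum_yf(y)=\sum_yg(y)(Df)(y)$ for all finitely supported $f$.

Now let $f$ be the characteristic function of $X_x$. It remains to show that $(Df)(y)=0$ for $y\notin C_R(x)$. By (V2), some $v\in V$ is orthogonal to the slopes of $H_R(x,y)$. Let $S\subseteq V\setminus\{v\}$, and compare the tuples $(x,y-v_S)$ and $(x,y-v_{S\cup\{v\}})$. Each form in $H_R(x,y)$ takes the same value at both. By (V1) and $R\ge\nu\rho$, every other form has at both tuples the sign it has at $(x,y)$. The tuples are also congruent modulo $M$. Hence $f(y-v_S)=f(y-v_{S\cup\{v\}})$, and the summands in \eqref{eq-D} cancel in pairs.
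\end{proof}

\subsection{Elimination of a non-unary quantifier}

We next show that equivalent parameters $x$ and $x'$ have matching corners. Fix $c\ge1$ and $p\ge2$, and set
\begin{equation}\label{eq-new}
  R=c\nu\rho\,,\qquad N=Mp^\nu\,,\qquad A'=(\ell+1)!\,A^{\ell+1}\,,\qquad M'=2A'R\cdot\Delta!\cdot p^\nu\,.
\end{equation}
Since $M$ divides $R$, the number $M'$ is a multiple of $\Delta!\cdot N$. What matters later is that $A'$ depends on none of $M$, $c$ and $p$, and that $M'/M$ does not depend on $M$.

\begin{lem}\label{L-transfer}
Let $x\sim_{A',M'}x'$. There is a bijection $\pi\colon C_R(x)\to C_R(x')$ such that, for all $y\in C_R(x)$,
\begin{enumerate}[(a)]
\item $\pi(y)\equiv_Ny$, and
\item for every $h\in H$, the values $h(x,y)$ and $h(x',\pi(y))$ are equal, or both greater than $R$, or both less than $-R$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $y\in C_R(x)$. Choose $h_1,\dots,h_\ell\in H_R(x,y)$ with independent slopes, and put $r_i=h_i(x,y)$. Let $U$ be the matrix whose rows are these slopes and let $\delta=\det U$. Then $1\le|\delta|\le\Delta$. For $z\in\bZ^k$, let $\eta(z)\in\bQ^\ell$ be the unique solution of the equations $h_i(z,\eta(z))=r_i$ for $1\le i\le\ell$. Thus $\eta(x)=y$, and we put $y'=\eta(x')$.

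By Cramer's rule, each entry of $\delta(y'-y)$ is an integer linear combination of the entries of $x'-x$, and hence a multiple of $M'$. As $\delta N$ divides $M'$, the tuple $y'$ is integral and $y'\equiv_Ny$.

For $h\in H$, we have
\[
  \delta\cdot h(z,\eta(z))=\det
  \begin{pmatrix}
    U&\bigl(h_i(z,0)-r_i\bigr)_{1\le i\le\ell}\\
    u_h&h(z,0)
  \end{pmatrix}.
\]
To see this, add to the last column the linear combination of the other columns with coefficients $\eta(z)$. Consequently, $e(z)=|\delta|\cdot h(z,\eta(z))$ is an affine function of $z$ with integer coefficients of absolute value at most $A'$. Its constant is an integer of absolute value at most $(\ell+1)!\,A^\ell(M+R)\le A'R$.

Let $j$ be an integer with $|j|\le R+1$. Then $|\delta j|\le2\Delta R\le A'R$, so $e-|\delta|j$ is an $(A',M')$-form. From $x\sim_{A',M'}x'$ we get $h(x,y)<j\Leftrightarrow h(x',y')<j$. This is condition (b) for $\pi(y)=y'$.

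In particular, $H_R(x',y')=H_R(x,y)$, so $y'\in C_R(x')$. Moreover, $y'$ is the only point with $h(x',y')=h(x,y)$ for all $h\in H_R(x,y)$. It is therefore independent of the choice of $h_1,\dots,h_\ell$. The same construction with $x$ and $x'$ exchanged sends $y'$ back to $y$. By symmetry, the two maps are mutually inverse.
\end{proof}

\begin{prop}\label{P-step}
Let $x\sim_{A',M'}x'$. Then $\min\{c,|X_x|\}=\min\{c,|X_{x'}|\}$. Furthermore, either both $X_x$ and $X_{x'}$ are infinite, or both are finite and $|X_x|\equiv_p|X_{x'}|$.
\end{prop}

\begin{proof}
The bijection $\pi$ from Lemma~\ref{L-transfer} satisfies $(x,y)\sim_{A,M}(x',\pi(y))$. So it maps $X_x\cap C_R(x)$ onto $X_{x'}\cap C_R(x')$. It preserves sign patterns, and it maps $C_\rho(x)$ onto $C_\rho(x')$. The first claim now follows from Lemma~\ref{L-threshold}. By Lemma~\ref{L-finite}, the fibres are both finite or both infinite.

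Suppose they are finite, with characteristic functions $f$ and $f'$. For $S\subseteq V$, subtracting $v_S$ changes each form by at most $\nu\rho\le R$. Lemma~\ref{L-transfer} therefore gives $(x,y-v_S)\sim_{A,M}(x',\pi(y)-v_S)$ for all $y\in C_R(x)$. By \eqref{eq-D}, $(Df)(y)=(Df')(\pi(y))$. The function $g$ from Lemma~\ref{L-parts} is $N$-periodic, so $g(y)=g(\pi(y))$. That lemma now yields $|X_x|\equiv_p|X_{x'}|$.
\end{proof}

We can now treat whole formulas. We assume that no variable is bound twice. The \emph{parameters} of an occurrence of a subformula are the variables bound by the quantifiers that enclose it.

\begin{thm}\label{T-bounds}
There is a constant $\kappa\in\bN$ with the following property. Let $\varphi$ be a closed formula of size $n$ and nesting depth at most $d$, and let $L=2^{W^\kappa}$. Consider a quantified subformula that is enclosed by $j$ quantifiers, and give its parameters values of absolute value at most $2^{jL}$. Let $Y$ be its set of witnesses and $Y'=\{y\in Y\colon\norm y\le2^{(j+1)L}\}$.
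\begin{enumerate}[(a)]
\item For all $c\le2^n$, we have $|Y|\ge c$ iff $|Y'|\ge c$.
\item The set $Y$ is finite iff no element of $Y'$ has norm greater than $2^{(j+1)L-1}$. In this case, $Y=Y'$.
\end{enumerate}
\end{thm}

\begin{proof}
We assign numbers $A_\psi$ and $M_\psi$ to each subformula $\psi$. Let $A_\psi=2^n$ if $\psi$ is atomic. For a connective, take the maximum over the immediate subformulas. If $\psi$ arises from $\alpha$ by quantifying an $\ell$-tuple, let $A_\psi=A_\alpha^{2(\ell+1)}$. This is at least $(\ell+1)!\,A_\alpha^{\ell+1}$, since $\ell+1\le2^n\le A_\alpha$. The arities along a branch sum to at most $n$, so \eqref{eq-amgm} gives
\[
  \log A_\psi\le n\cdot2^d\cdot W\le W^3\,.
\]

With each quantifier, we associate the integer $M'/M$ from \eqref{eq-new}. Here $A=A_\alpha$, $c=2^n$, and $p$ is the modulus of the quantifier, or $2$ if it has none. Since $\Delta\le A'\le2^{W^3}$ and $\nu\le(3\Delta)^n$, the logarithm of this integer is at most $2^{W^{O(1)}}$. Let $M_\psi$ be the product of $2^n$, of all moduli in $\varphi$, and of the integers associated with the quantifiers in $\psi$. Then $\log M_\psi\le2^{W^{O(1)}}$.

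By induction on $\psi$, the set of parameter values that satisfy $\psi$ is $(A_\psi,M_\psi)$-invariant. This is clear for atomic formulas and connectives. For quantifiers, it follows from Proposition~\ref{P-step}. In the case of $\exists^{=c}$, we use $c+1\le2^n$. In the case of $\exists^{(t,p)}$, we use that $p$ divides $M_\psi$, so that equivalent parameters give $t$ the same residue modulo $p$.

Now let $\alpha$ be the scope of the quantifier in the statement and let $x$ be the tuple of parameter values. Let $X$ be the set defined by $\alpha$, with $A=A_\alpha$ and $M=M_\alpha$, so that $Y=X_x$. We have $k\le n$ and $\norm x\le2^{jL}$. For a sufficiently large constant $\kappa$, the above estimates give
\[
  B:=2^{(j+1)L-1}\ge\Delta\cdot(2^n\rho+M+kA\norm x)\,.
\]
Thus (a) follows from Lemma~\ref{L-threshold} and \eqref{eq-cramer}, and (b) follows from Lemma~\ref{L-finite}.
\end{proof}

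\section{Three decision procedures}\label{S-upper}

By Theorem~\ref{T-bounds}, exhaustive search decides a formula in space $2^{W^{O(1)}}$. To do better, we translate the formula into a system of Boolean circuits and then remove its quantifiers level by level.

\subsection{From formulas to counting programs}

\begin{defi}
A \emph{counting program} of depth $d$ has a finite set of \emph{symbols}. Each symbol has an arity and a \emph{level} in $\{1,\dots,d\}$, and it is either \emph{existential} or \emph{modular} with an associated prime. A \emph{circuit} is a Boolean circuit with one output that may also contain gates labelled by symbols. The program consists of a \emph{main circuit} and, for each symbol $f$, a circuit $C_f(x,y)$ that only uses symbols of level greater than that of $f$.

Let $N_f(x)$ be the number of bit strings $y$ with $C_f(x,y)=1$. The symbol $f$ denotes a function with values in $\{0,1\}$. If $f$ is existential, then $f(x)=1$ iff $N_f(x)>0$. If $f$ is modular with prime $q$, then $f(x)=1$ iff $N_f(x)\not\equiv_q0$. The \emph{size} of the program is the total number of inputs, gates and wires, plus the sum of its primes.
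\end{defi}

Composite moduli will be reduced to primes by means of binomial coefficients, as in \cite{BG92}. We use the following case of Lucas' theorem: for a prime $q$, the residue of $\binom{N}{q^i}$ modulo $q$ is the digit at $q^i$ in the base-$q$ expansion of $N$.

\begin{prop}\label{P-program}
Given a closed formula $\varphi$ of size $n$ and nesting depth at most $d$, one can compute in time $2^{W^{O(1)}}$ a counting program of depth $d$ with at most $2n$ symbols. Its main circuit has no inputs and returns the truth value of $\varphi$. Each of its primes divides the modulus of a modulo-counting quantifier in $\varphi$.
\end{prop}

\begin{proof}
Let $L\ge2^n$ be as in Theorem~\ref{T-bounds}. We represent integers in two's complement with $dL+2$ bits. For each subformula $\psi$ enclosed by $j$ quantifiers, we build a circuit $B_\psi$ whose symbols have level $j+1$. It evaluates $\psi$ correctly whenever the parameters $x$ satisfy $\norm x\le2^{jL}$. Atomic formulas and connectives need only ordinary gates.

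Let $\psi$ arise from $\alpha$ by quantification, and let $Y'$ be as in Theorem~\ref{T-bounds}. With one copy of $B_\alpha$, a circuit can test membership in $Y'$. With $e$ copies, it can test whether $e$ given tuples belong to $Y'$ and are in strictly increasing lexicographic order. This test has $\binom{|Y'|}{e}$ solutions.

Hence one existential symbol expresses $|Y'|\ge c$, and two express $|Y'|=c$. By Theorem~\ref{T-bounds}(a), this handles $\exists^{\ge c}$ and $\exists^{=c}$.

For $\exists^{(t,p)}$, one existential symbol performs the finiteness test of Theorem~\ref{T-bounds}(b). For every prime $q$ and every $i\ge0$ such that $q^{i+1}$ divides $p$, we introduce a modular symbol $f$ with prime $q$ and
\[
  N_f(x,a)=\binom{|Y'|}{q^i}+a\qquad\text{for }0\le a<q\,.
\]
The summand $a$ is obtained by accepting $a$ extra strings. The values $f(x,0),\dots,f(x,q-1)$ determine the digit of $|Y'|$ at $q^i$. By the Chinese remainder theorem, all these digits together determine $|Y'|$ modulo $p$. The circuit $B_\psi$ looks up this residue in a table and compares it with the value of $t$. This case needs at most $1+\log p$ symbols.

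Altogether there are at most $2n$ symbols. A circuit $B_\psi$ contains gates for the new symbols, but no copies of their defining circuits. Each defining circuit contains at most $2^n$ copies of some $B_\alpha$. Hence the size and the construction time are polynomial in $L$.
\end{proof}

\subsection{An alternating procedure}

One level of a program can be traded for three quantifiers. We guess the values of all gates, select a gate universally, and check it by one count.

\begin{lem}\label{L-prenex}
Consider a counting program of size $s$, and let $m\ge2$ be divisible by all its primes. Let $C(x)$ be a circuit whose symbols have level at least $i$. In time polynomial in $s$, $m$ and the size of $C$, one can compute a circuit $C'$ whose symbols have level greater than $i$, such that
\[
  C(x)=1\iff\exists u\,\forall v\,\exists^{(1,m)}w\colon C'(x,u,v,w)=1\,.
\]
If there are no modular symbols, then $w$ and its quantifier can be omitted.
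\end{lem}

\begin{proof}
The string $u$ claims a value for every gate of $C$, with value $1$ for the output. For each gate labelled by a symbol $f$ of level $i$, it also contains a certificate. This is a string $y$ if $f$ is existential, and a number $a\in\{0,\dots,q-1\}$ if $f$ is modular with prime $q$. The string $v$ names a gate and contains a string $y'$. Malformed strings $u$ are rejected, and malformed strings $v$ impose no condition.

Let $z$ be the input of the named gate according to $x$ and $u$. We perform the following test.
\begin{itemize}
\item If the gate is not labelled by a symbol of level $i$, evaluate it on $z$ and compare the result with the claimed value.
\item If it is labelled by an existential symbol $f$ of level $i$, require $C_f(z,y)=1$ if the claimed value is $1$, and $C_f(z,y')=0$ otherwise.
\item If it is labelled by a modular symbol $f$ of level $i$, require that the claimed value is $1$ iff $a\ne0$, and that $N_f(z)\equiv_qa$.
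\end{itemize}
By induction along the circuit, $C(x)=1$ iff some $u$ passes the test for all $v$.

Everything except the congruence $N_f(z)\equiv_qa$ can be computed by a circuit with symbols of level greater than $i$. If this part of the test fails, $C'$ accepts no string $w$. If it succeeds and there is no congruence to check, $C'$ accepts exactly one. In the remaining case, $C'$ uses a copy of $C_f$ to accept exactly
\[
  1+\frac mq\cdot\bigl(N_f(z)+q-a\bigr)
\]
strings $w$. This number is congruent to $1$ modulo $m$ iff $N_f(z)\equiv_qa$.
\end{proof}

\begin{thm}\label{T-alt}
The theory $\Th$ belongs to $\AltMod$. A closed formula of size $n$ and nesting depth at most $d$ without modulo-counting quantifiers can be decided by an alternating Turing machine in time $2^{(2n/d)^{O(d)}}$ with fewer than $2d$ alternations.
\end{thm}

\begin{proof}
Let $m\le2^{n+1}$ be twice the product of all moduli in the formula. Starting with the main circuit from Proposition~\ref{P-program}, apply Lemma~\ref{L-prenex} for $i=1,\dots,d$. Each application raises the size bound to a constant power, and $2^{O(d)}\le W^{O(1)}$. So in time $2^{W^{O(1)}}\le2^{2^{O(n)}}$ we obtain a circuit without symbols, preceded by $d$ groups of quantifiers $\exists\,\forall\,\exists^{(1,m)}$. After padding, this has the form required in Definition~\ref{D-altmod}. Indeed, the padded strings are long enough for a polynomial-time machine to construct and evaluate the circuit.

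Without modulo-counting quantifiers, the program has no modular symbols. The prefix then consists of $2d$ existential and universal blocks.
\end{proof}

\subsection{Elimination of existential symbols}

We use the isolation lemma of Valiant and Vazirani~\cite{VV86} in the following form. Given $s$, one can construct in time polynomial in $s$ an ordinary Boolean circuit $I(\sigma,y)$, where $y\in\{0,1\}^s$, with this property: for every non-empty $Y\subseteq\{0,1\}^s$ and a uniformly random bit string $\sigma$, the probability that exactly one $y\in Y$ satisfies $I(\sigma,y)=1$ is $\Omega(1/s)$. In this event, $\sigma$ \emph{isolates} $Y$. Applying the lemma gate by gate is the approach of \cite{KVVY93} to Toda's theorem.

\begin{lem}\label{L-random}
Fix a prime $q$. A counting program whose main circuit has no inputs can be transformed in polynomial time into a program with only modular symbols and with a main circuit $C_0(\omega)$. For at least $3/4$ of all strings $\omega$, this circuit returns the value of the original program. The number of symbols on each level is unchanged, and no prime other than $q$ is added.
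\end{lem}

\begin{proof}
Let $s$ be the size of the program. For an existential symbol $f$ and an argument $x$, let $Y_{f,x}=\{y\mid C_f(x,y)=1\}$. By appending zeros, we regard this as a subset of $\{0,1\}^s$. There are at most $s2^s\le2^{2s}$ such sets.

Let $\omega=(\sigma_1,\dots,\sigma_J)$. For a suitable $J=O(s^2)$, a given non-empty set is isolated by none of the $\sigma_j$ with probability at most $2^{-2s-2}$. Call $\omega$ \emph{good} if every non-empty $Y_{f,x}$ is isolated by some $\sigma_j$. By the union bound, at least $3/4$ of all $\omega$ are good.

Give every circuit and every symbol $\omega$ as an additional argument. Replace each existential symbol $f$ by a modular symbol $f'(\omega,x,\sigma)$ with prime $q$, defined by the conjunction of $C_f$ and $I(\sigma,y)$. In all circuits, replace each gate $f(x)$ by $\bigvee_{1\le j\le J}f'(\omega,x,\sigma_j)$.

Let $\omega$ be good. By downward induction on the level, this disjunction equals $f(x)$, and the other symbols keep their values. Indeed, all $J$ counts are $0$ if $Y_{f,x}$ is empty, and otherwise one of them is $1$.
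\end{proof}

\subsection{Elimination of modular symbols}

We now pass from circuits to arithmetic, in the manner of \cite{BF91}. \emph{Expressions} are built from the constants $1$ and $-1$, from variables ranging over $\{0,1\}$, and from applications $f(z_1,\dots,z_k)$ of symbols to variables. The operations are binary sums, binary products, and $\sum_{z\in\{0,1\}}$. Expressions are evaluated in $\bZ$, and $\val(E)$ is the value of an expression $E$ without free variables. The size of an expression is the size of its syntax tree; powers are written out as products. An integer with $b$ bits has an expression of size $O(b)$.

\begin{lem}\label{L-expr}\hfill
\begin{enumerate}[(a)]
\item A circuit can be translated in polynomial time into an expression of linear size with the same symbols and the same value. The same holds for the functions $N_f$, using the symbols of $C_f$.
\item Let $b\ge1$. Suppose the symbols in an expression of size $S$ are interpreted by arbitrary integer functions of absolute value at most $2^b$. Then the expression has absolute value at most $2^{bS}$.
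\item There are $F^+,F^-\in\sharpP$ with $\val(E)=F^+(E)-F^-(E)$ for all expressions $E$ without symbols and free variables. This value can be computed in polynomial time with one query to a $\sharpP$ function.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Introduce a variable $z_g$ for each gate $g$. Let $e_g$ be the value of $g$ in terms of the variables of its predecessors, with $\lnot z$ written as $1-z$, conjunction as a product, and disjunction by De Morgan's law. Multiply the variable of the output by
\[
  \prod_g\bigl(z_ge_g+(1-z_g)(1-e_g)\bigr)
\]
and sum over all $z_g$. The displayed product is $1$ for the correct gate values and $0$ otherwise. For $N_f$, sum over the bits of $y$ as well.

(b) This is an induction on the expression.

(c) This is the usual argument for gap functions~\cite{FFK94}. A nondeterministic machine evaluates $E$ recursively. At a binary sum it chooses one summand, at $\sum_z$ it chooses a value for $z$, and at a product it evaluates both factors and multiplies the results. Each run visits every node at most once and returns $-1$, $0$ or $1$. By distributivity, the results of all runs add up to $\val(E)$. Let $F^\pm$ count the runs with result $\pm1$. If $E$ has size $S$, there are at most $2^S$ runs. So both counts can be read off from the $\sharpP$ function $2^{S+1}F^++F^-$.
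\end{proof}

Let $f$ be a modular symbol with prime $q$. By Fermat's little theorem,
\begin{equation}\label{eq-fermat}
  f(x)\equiv_qN_f(x)^{q-1}\,.
\end{equation}
If all symbols have the same prime, this suffices to remove them.

\begin{thm}\label{T-prime}
For every prime $q$, the theory $\Th^q$ belongs to $\Exp_2(\BPMod)$. For every fixed $d$, the theory $\Th^q_d$ belongs to $\Exp_1(\BPMod)$.
\end{thm}

\begin{proof}
Proposition~\ref{P-program} and Lemma~\ref{L-random} yield a program in which all symbols are modular with prime $q$. Translate its main circuit $C_0(\omega)$ into an expression. For $i=1,\dots,d$, replace every symbol $f$ of level $i$ by the expression for $N_f^{q-1}$. By \eqref{eq-fermat}, this preserves the value modulo $q$. Each round multiplies the size by a polynomial in the size of the program.

So in time $2^{W^{O(1)}}$ we obtain an expression $E(\omega)$ without symbols such that $E(\omega)\equiv_qC_0(\omega)$ for all $\omega$. By Lemma~\ref{L-expr}(c), the condition $E(\omega)\not\equiv_q0$ is a $\ModP$ condition on $(E,\omega)$, because $F^+-F^-\equiv_qF^++(q-1)F^-$. Finally, $W\le2^{3n}$, and $W$ is polynomial in $n$ for fixed $d$. So the construction takes polynomial time on suitably padded inputs.
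\end{proof}

With several primes, it is not enough to preserve a value modulo one of them. We therefore strengthen \eqref{eq-fermat} to a congruence modulo a power of $q$ so large that the old value can be recovered from the new one. This is the modulus amplification of \cite{Tod91,BT94,GKRST95}. For $K\ge1$, let
\[
  P_K(X)=\sum_{K\le j\le2K-1}\binom{2K-1}{j}X^j(1-X)^{2K-1-j}\,.
\]
In $\bZ[X]$, the polynomial $P_K$ is divisible by $X^K$, and $1-P_K$ is divisible by $(1-X)^K$. Hence \eqref{eq-fermat} gives
\begin{equation}\label{eq-amplify}
  f(x)\equiv_{q^K}P_K\bigl(N_f(x)^{q-1}\bigr)\,.
\end{equation}
Moreover, $|P_K(X)|\le(|X|+|1-X|)^{2K-1}$.

A level may contain many symbols with different primes. Removing $r$ symbols by $r$ independent polynomial-time steps would raise the size to the power $2^{O(r)}$. This is too much for our bound at fixed depth. The next lemma achieves the power $O(r+1)$ by tracking values instead of sizes.

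\begin{lem}\label{L-level}
Consider a counting program with only modular symbols, $r$ of which have level $i$. Let $E$ be an expression without free variables whose symbols have level at least $i$. Let $S\ge2$ bound the sizes of $E$ and of the program. In time $S^{O(r+1)}$, one can compute an expression $E'$ without free variables whose symbols have level greater than $i$, such that $\val(E)$ can be computed from $\val(E')$ in time $S^{O(r+1)}$.
\end{lem}

\begin{proof}
Let $f_1,\dots,f_r$ be the symbols of level $i$, with primes $q_1,\dots,q_r$. Put $b_0=1$ and, for $1\le j\le r$,
\[
  K_j=Sb_{j-1}+2\,,\qquad b_j=4S^2K_j\,,\qquad G_j=P_{K_j}\bigl(N_{f_j}^{\,q_j-1}\bigr)\,.
\]
Then $b_{j-1}\le K_j\le b_j\le8S^3b_{j-1}\le S^6b_{j-1}$, so $K_j\le S^{6r}$. Since $0\le N_{f_j}^{\,q_j-1}\le2^{S^2}$, all values of $G_j$ have absolute value at most $2^{(S^2+1)(2K_j-1)}\le2^{b_j}$. By Lemma~\ref{L-expr}(a), $G_j$ has an expression of size polynomial in $K_j$ and $S$ whose symbols have level greater than $i$.

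Let $E_j$ arise from $E$ by substituting $G_1,\dots,G_j$ for $f_1,\dots,f_j$, renaming bound variables where necessary. Thus $E_0=E$. We put $E'=E_r$, which can be written down in time $S^{O(r+1)}$.

The value of $E_{j-1}$ is the value of $E$ when $f_1,\dots,f_{j-1}$ are interpreted by $G_1,\dots,G_{j-1}$. Applying Lemma~\ref{L-expr}(b) to $E$, we get
\[
  |\val(E_{j-1})|\le2^{Sb_{j-1}}<q_j^{K_j}/2\,.
\]
By \eqref{eq-amplify}, $\val(E_{j-1})$ and $\val(E_j)$ are congruent modulo $q_j^{K_j}$. So $\val(E_{j-1})$ is the residue of least absolute value of $\val(E_j)$ modulo $q_j^{K_j}$. Hence $r$ divisions recover $\val(E)$ from $\val(E')$. All numbers involved have $S^{O(r+1)}$ bits.
\end{proof}

\begin{thm}\label{T-query}
A closed formula of $\fullLogic$ of size $n$ and nesting depth at most $d$, where $1\le d\le n$, can be decided in deterministic time $2^{(2n/d)^{O(d)}}$ with one query to a fixed $\sharpP$ function. In particular, $\Th\in\EXPtwo$, and $\Th_d\in\EXPone\subseteq\mathsf{EXPSPACE}$ for every fixed $d$.
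\end{thm}

\begin{proof}
Apply Proposition~\ref{P-program}, and then Lemma~\ref{L-random} with $q=2$. Let $C_0(\omega)$ be the resulting main circuit, and let $r_i$ be the number of symbols of level $i$. Let $E$ be the expression for $\sum_\omega C_0(\omega)$. The formula is true iff $\val(E)>2^{|\omega|-1}$.

Let $S=2^{W^{O(1)}}$ bound the sizes of $E$ and of the program. Applying Lemma~\ref{L-level} for $i=1,\dots,d$ yields an expression without symbols. For some constant $\gamma$, this takes time at most $S^e$, where
\[
  e=\prod_{1\le i\le d}\gamma(r_i+1)\le(2\gamma)^d\,W\le W^{O(1)}\,.
\]
Here we used \eqref{eq-amgm} and $r_1+\dots+r_d\le2n$. By Lemma~\ref{L-expr}(c), one query gives the value of the final expression. Going back through the $d$ levels recovers $\val(E)$. The total time is $2^{W^{O(1)}}=2^{(2n/d)^{O(d)}}$.
\end{proof}

\section{Matching lower bounds}\label{S-lower}

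We now translate quantifiers over long bit strings into quantifiers over integers. The first ingredient is multiplication with one bounded factor. Its doubly exponential version is due to Fischer and Rabin~\cite{FR74}; we include the short proof.

\begin{lem}\label{L-mult}
Let $i\in\{1,2\}$ and $U=\exp_i(k)$. In time polynomial in $k$, one can construct a formula $\mu_U(u,y,z)$ from $\FO$ that holds iff $0\le u<U$ and $z=uy$. For $i=1$, it has nesting depth $1$.
\end{lem}

\begin{proof}
For $i=1$, the formula asserts the existence of pairs $(u_0,z_0),\dots,(u_k,z_k)$ that start with $(0,0)$ and end with $(u,z)$, such that each $(u_{j+1},z_{j+1})$ equals $(2u_j,2z_j)$ or $(2u_j+1,2z_j+y)$.

For $i=2$, start with $\mu_2$ and square the bound $k$ times. The numbers $ab+c+e$ with $0\le a,b,c,e<U$ are exactly $0,\dots,U^2-1$; for one inclusion, take $b=U-1$ and $c=a$. So $\mu_{U^2}(u,y,z)$ asserts the existence of $a,b,c,e,u',z_1,\dots,z_4$ such that $u=u'+c+e$, $z=z_2+z_3+z_4$, and $\mu_U$ holds for each of
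\[
  (a,b,u'),\quad(b,y,z_1),\quad(a,z_1,z_2),\quad(c,y,z_3),\quad(e,y,z_4)\,.
\]
We express the last condition by saying that every triple equal to one of these five satisfies $\mu_U$. Then $\mu_U$ occurs only once, and the size grows by a constant.
\end{proof}

We also need Nair's bound~\cite{Nai82}
\begin{equation}\label{eq-nair}
  \lcm\{1,\dots,z\}\ge2^z\qquad\text{for }z\ge7\,.
\end{equation}
Each prime contributes a factor of at most $z$ to the left-hand side. So there are at least $z/\log z$ primes up to $z$.

In the next lemma, an integer represents the set of its small residues modulo certain primes. Many integers represent the same set. To preserve counts, we admit only the least non-negative one.

\begin{lem}\label{L-code}
There is a constant $d_1$ such that the following holds for every $\cR\in\Ptime$ and $i\in\{1,2\}$. Let $x$ be a word, $k,r\ge1$, and $\lambda=\exp_i(k)\ge\max\{|x|,r\}$. In time polynomial in $|x|+k+r$, one can construct formulas $\Code(y)$ and $\Acc(y_1,\dots,y_r)$ from $\FO$ with these properties.
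\begin{enumerate}[(a)]
\item There is a bijection $y\mapsto[y]$ from the integers satisfying $\Code$ onto $\{0,1\}^\lambda$.
\item If $y_1,\dots,y_r$ satisfy $\Code$, then $\Acc(y_1,\dots,y_r)$ holds iff $x\#[y_1]\cdots[y_r]\in\cR$.
\item For $i=1$, both formulas have nesting depth at most $d_1$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a deterministic polynomial-time Turing machine for $\cR$ with one one-sided tape. We let it repeat its halting configuration forever. Let $\Gamma=\{0,\dots,|\Gamma|-1\}$ enumerate the possible contents of a cell in a configuration: a tape letter, possibly together with a state. The words in (b) have length at most $\lambda^2+\lambda+1\le\lambda^3$. Choose a power of two $\gamma\ge4$, depending only on the machine, such that $\tau=\lambda^\gamma$ exceeds $|\Gamma|$ and the running time on these words. Put $T=\tau^4$ and $U=T^4$.

Each of $\lambda,\tau,T,U$ has the form $\exp_i(k')$ with $k'=O(k)$, so Lemma~\ref{L-mult} applies to it. Each of them is also definable. For instance, $z=\tau$ is expressed by $\mu_\tau(z-1,0,0)\land\lnot\mu_\tau(z,0,0)$. With $\mu_U$, we can express multiplication by, and divisibility by, positive numbers below $U$. Hence we can express that such a number is prime. So the following relation is definable:
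\[
  j\elt y\quad:\Longleftrightarrow\quad0\le j<T\text{ and some prime $u$ with $T<u<U$ divides }y-j\,.
\]

Every set $Z\subseteq\{0,\dots,T-1\}$ equals $\{j\mid j\elt y\}$ for some $y\ge0$. Indeed, there are at least $T^4/(4\log T)-T\ge T$ primes between $T$ and $U$. Assign distinct such primes $u_j$ to the elements $j\in Z$. By the Chinese remainder theorem, some $y\ge0$ has residue $j$ modulo $u_j$ for all $j\in Z$, and residue $T$ modulo all the other primes between $T$ and $U$.

The formula $\Code(y)$ says that $y\ge0$, that $j\elt y$ implies $j<\lambda$, and that no $y'$ with $0\le y'<y$ represents the same set. Let $[y]$ be the string whose bit $j$ is $1$ iff $j\elt y$, for $0\le j<\lambda$. This gives (a).

For $0\le a,b<\tau$ and $g\in\Gamma$, read $(a\tau+b)\tau+g\elt z$ as ``at time $a$, cell $b$ has content $g$''. Distinct triples $(a,b,g)$ give distinct numbers below $T$. So every $\tau\times\tau$ table over $\Gamma$ is described by some integer $z$. The formula $\Acc$ asserts that there is $z$ with the following properties.
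\begin{itemize}
\item At each time, each cell has exactly one content.
\item At time $0$, the first $|x|+1$ cells hold $x\#$, with the initial state in cell $0$. For $1\le e\le r$ and $0\le j<\lambda$, cell $|x|+1+(e-1)\lambda+j$ holds $1$ if $j\elt y_e$ and $0$ otherwise. All remaining cells are blank.
\item For $a+1<\tau$, the content of each cell at time $a+1$ results by the transition rule from the contents of this cell and its neighbours at time $a$.
\item The accepting state occurs.
\end{itemize}
This gives (b). The machine, the word $x$ and the number $r$ influence only the constants and the Boolean structure of these conditions. The number of quantifiers that enclose an occurrence of a formula $\mu$ is bounded by an absolute constant. This proves (c) and the time bound.
\end{proof}

From now on, let $d_0=d_1+3$.

\begin{thm}\label{T-complete}
Let $q$ be a prime. Under polynomial-time many-one reductions,
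\begin{enumerate}[(a)]
\item $\Th$ is complete for $\AltMod$,
\item $\Th^q$ is complete for $\Exp_2(\BPMod)$, and
\item $\Th^q_d$ is complete for $\Exp_1(\BPMod)$, for every fixed $d\ge d_0$.
\end{enumerate}
Besides $\exists$ and $\forall$, hardness needs only unary modulo-counting quantifiers with residue $1$. In (b) and (c), it needs only one occurrence of $\exists^{(1,q)}y$.
\end{thm}

\begin{proof}
The upper bounds are Theorems~\ref{T-alt} and~\ref{T-prime}.

For hardness in (a), let $\cL$ be given as in Definition~\ref{D-altmod}, and let $x$ be an input. Apply Lemma~\ref{L-code} with $i=2$ to $3k(|x|)$ strings of length $\exp_2(k(|x|))$. Replace the matrix by $\Acc$, and replace the three kinds of quantifiers over strings by
\[
  \exists y\colon(\Code(y)\land\cdots),\qquad\forall y\colon(\Code(y)\to\cdots),\qquad\exists^{(1,m)}y\colon(\Code(y)\land\cdots)\,.
\]
By Lemma~\ref{L-code}(a), each counting quantifier has as many witnesses as the quantifier it replaces, and in particular finitely many. So the resulting closed formula is true iff $x\in\cL$. It can be computed in polynomial time.

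For (b) and (c), let $\cL\in\Exp_i(\BPMod)$. Apply \eqref{eq-schoening} to the padded version of $\cL$. For $F\in\sharpP$, the function $F^{q-1}$ is in $\sharpP$, and $F\not\equiv_q0$ iff $F^{q-1}\equiv_q1$. After padding the prefix, we obtain a polynomial $k$ and $\cR\in\Ptime$ with
\[
  x\in\cL\iff\exists u\,\forall v\,\exists^{(1,q)}w\colon x\#uvw\in\cR\,,
\]
where $u$, $v$ and $w$ have length $\exp_i(k(|x|))$. The translation above yields a closed formula with a single modulo-counting quantifier. For $i=1$, its nesting depth is at most $d_0$.
\end{proof}

By part (c), the fragments $\Th^q_d$ with $d\ge d_0$ are all polynomial-time equivalent. This contrasts with first-order logic, where each further quantifier block leads to the next level of the weak exponential hierarchy~\cite{Haa14}. Part (b) tells us what an extension of Berman's upper bound to modulo counting would mean.

\begin{cor}
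Let $q$ be a prime. Then $\Th^q\in\Alt$ iff $\Alt=\Exp_2(\BPMod)$.
\end{cor}

\begin{proof}
Both classes are closed under polynomial-time many-one reductions. The theory $\Th^q$ is hard for the first by \cite{Ber80}, and complete for the second by Theorem~\ref{T-complete}.
\end{proof}

Finally, we return to arbitrary moduli at fixed depth. There are exponentially many moduli of polynomial length, and together they determine a count with exponentially many bits. K\"obler and Toda~\cite{KT96} used this observation at the polynomial level. Here it shows that the query in Theorem~\ref{T-query} is matched by the power of the logic.

\begin{thm}\label{T-needed}
Fix $d\ge d_0$. A language belongs to $\EXPone$ iff it can be decided in deterministic exponential time with an oracle for $\Th_d$ that is queried only on words of polynomial length.
\end{thm}

\begin{proof}
Let $\cL\in\EXPone$. There are a polynomial $k$ and $\cR\in\Ptime$ such that, with $\lambda=2^{k(|x|)}$, the answer to the query on input $x$ is the number $N$ of strings $w\in\{0,1\}^\lambda$ with $x\#w\in\cR$. Apply Lemma~\ref{L-code} with $i=r=1$. For all $2\le p\le\lambda+7$ and $0\le a<p$, ask the oracle whether
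\[
  \exists^{(a,p)}y\colon\bigl(\Code(y)\land\Acc(y)\bigr)
\]
is true. These formulas have polynomial length and nesting depth at most $d_0$. The answers give $N$ modulo each $p$. Since $N\le2^\lambda$, the bound \eqref{eq-nair} and the Chinese remainder theorem allow us to compute $N$ in exponential time.

Conversely, it suffices to decide all closed formulas of nesting depth at most $d$ up to a given polynomial length. For these exponentially many formulas, Theorem~\ref{T-query} produces queries $z_0,\dots,z_J$ of exponential length to one function $F\in\sharpP$. Choose an exponentially bounded $b$ with $F(z_j)<2^b$ for all $j$. The map
\[
  (z_0,\dots,z_J,1^b)\longmapsto\sum_{0\le j\le J}2^{jb}F(z_j)
\]
is in $\sharpP$, and one value of it contains all the answers.
\end{proof}

For every prime $q$, the results above give the inclusions
\[
  \Alt\subseteq\Exp_2(\BPMod)\subseteq\AltMod\subseteq\EXPtwo\subseteq\mathsf{2EXPSPACE}\,.
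\]
Presburger arithmetic is complete for the first class, $\Th^q$ for the second, and $\Th$ for the third. We do not know whether any of these inclusions is strict. With one prime, a single modulo-counting quantifier already gives the full complexity. We also do not know whether a bounded number of such quantifiers does so when different primes are mixed.

\end{document}
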